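# The Sharp Cost of Freezing the Clock in Anchored Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored Langevin SDE is a reference diffusion, the anchor, read on a state-dependent clock. A natural algorithm follows the anchor exactly and freezes the speed of the clock during each step. We ask whether this can trap the sampler. Let $\lambda$ be the spectral gap of the anchor, $h\le 1/\lambda$ the shortest step, and $V$ the difference between the target and reference potentials. We prove that ergodic averages and randomly stopped iterates equilibrate in $O(\Lambda/(\lambda h))$ steps, where
$$\Lambda=1+\min\{\operatorname{osc}V,\ \log(1+1/(\lambda h))\}.$$
The constant is universal, and $V$ need only be measurable and bounded below. The factor $\Lambda$ is absent in continuous time, but we show that it is necessary after discretization, and that the last iterate can lose $\Lambda^2$. Without reversibility, or with Euler–Maruyama steps for the anchor, the slowdown can be exponential.

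## 1. Introduction

Consider sampling from $\pi\propto e^{-U}$ with the help of a tractable reference law $\pi_0\propto e^{-U_0}$, and put $V=U-U_0$. Gürbüzbalaban, Nguyen, Zhang and Zhu (2025) proposed the *anchored Langevin SDE*
$$dX_t=-e^{V(X_t)}\nabla U_0(X_t)\,dt+\sqrt2\,e^{V(X_t)/2}\,dW_t, \tag{1}$$
which preserves $\pi$ and uses no derivative of $U$. They showed that $X_t=Z_{\ell(t)}$, where the anchor $Z$ is the Langevin diffusion for $U_0$ and the clock solves $\ell'(t)=e^{V(Z_{\ell(t)})}$. They also observed that for quadratic $U_0$ only the clock needs to be discretized. Euler's method for the clock gives the *frozen-clock chain*
$$\ell_{k+1}=\ell_k+\tau(x_k),\qquad x_{k+1}=Z_{\ell_{k+1}},\qquad \tau:=\eta e^{V}, \tag{2}$$
with $\ell_0=0$, $x_0=Z_0$ and stepsize $\eta>0$. For $U_0(x)=\|x\|^2/2$, this reads
$$x_{k+1}=e^{-\tau(x_k)}x_k+\sqrt{1-e^{-2\tau(x_k)}}\;\xi_{k+1},\qquad \xi_{k+1}\sim\mathcal N(0,I_d).$$

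Each step advances the anchor by at least $h:=\inf\tau$. If the anchor has spectral gap $\lambda$, one may therefore hope that about $1/(\lambda h)$ steps suffice. However, the chain chooses its observation times by looking at its position. In general it is not reversible and its stationary law is unknown. In high dimension, its transition laws from neighboring points can be almost mutually singular. *Can the clock hide the mixing of the anchor from the chain, and by how much?*

We obtain four results.

First, we prove a Poincaré-type inequality for (2) that holds for every reversible anchor and every clock $\tau\ge h$ (Theorem 2). Its constant is, up to a universal factor, the number of steps of length $h$ in which the anchor relaxes.

Second, we deduce that the chain has a unique stationary law $\pi_\eta$, and we bound the number of steps needed to sample from it (Theorems 3 and 4). The loss relative to $1/(\lambda h)$ is at most of order $\Lambda$. For a Gaussian anchor it is at most of order $\log\log(10/h)$.

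Third, for bounded $V$, we give a dimension-free estimate of the distance from $\pi_\eta$ to $\pi$, which vanishes as $\eta\to0$ (Proposition 6).

Fourth, we show that the factor $\Lambda$ is sharp, using a clock that drives a reversible anchor around a nearly periodic cycle (Theorem 7).

## 2. Related Work

The discrete-time analysis of Gürbüzbalaban et al. (2025, Section 4.1) concerns the Euler–Maruyama scheme for (1). It requires a strongly contractive Lipschitz drift, a small stepsize, and a Lipschitz constant of order $d^{-1/2}$ for $e^{V/2}$. Reflected, non-reversible and underdamped versions of the dynamics have since been developed (Tu et al., 2026; Ali et al., 2026; Feng et al., 2026). Time-changed samplers go back to Roberts and Stramer (2002), and Bertazzi and Vasdekis (2025) study their ergodicity in continuous time. For Euler schemes with measurable coefficients, Zhang (2019) proves convergence on finite time intervals.

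The closest algorithm is that of Baptista and Zahm (2026), who propose (2) with a Gaussian anchor for multimodal targets. They bound the Poincaré constant of the SDE by $\sup d\pi/d\pi_0$. Their Metropolis ratio contains a factor exponential in $d$, which they control by taking $h$ of order $\log d$. We know of no earlier convergence bound for the unadjusted chain that is uniform in the dimension, the stepsize and the regularity of $V$. When the observation times are independent of the state, spectral calculus applies (Łatuszyński and Roberts, 2013), but it does not apply to (2).

Our main tool is the reverse martingale of Rota (1962), which yields the maximal inequalities of Starr (1966) and Stein (1970). Basu, Hermon and Peres (2017) used such inequalities to find states from which a reversible chain is well behaved at all sufficiently late times. Here the time remaining until the next observation is arbitrary. We therefore control the whole orbit $(P_tf)_{t\ge0}$, using the fact that its oscillation is on average at most $\log2<1$ times that of $f$.

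Theorem 2 resembles a bound on the singular-value gap of Chatterjee (2023), with norms taken under $\pi_0$ instead of the stationary law. The lower bound uses the eigenfunction method of Wilson (2003).

### Notations

- $\|\cdot\|_p$ is the norm of $L^p(\pi_0)$, and $p'=p/(p-1)$.
- $\nu(f)=\int f\,d\nu$, $\ \Pi f=\pi_0(f)$, and $\operatorname{osc}V=\sup V-\inf V$.
- $d_{\rm TV}(\nu,\mu)=\sup_B|\nu(B)-\mu(B)|$.
- The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are universal.

## 3. The Frozen-Clock Chain

The argument does not require the anchor to be a diffusion.

**Assumption 1.** The anchor $Z$ is a right-continuous strong Markov process on a Polish space, with semigroup $P_t$ and generator $\mathcal L_0$. It is reversible with respect to a probability measure $\pi_0$ and has spectral gap $\lambda>0$. For each $x$, the laws $P_t(x,\cdot)$, $t>0$, are absolutely continuous with respect to $\pi_0$ and continuous in $t$ in total variation. The function $V$ is real-valued, measurable and bounded below.

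This covers Langevin anchors on $\mathbb R^d$ or a torus when $U_0$ is smooth and $\pi_0$ satisfies a Poincaré inequality. It also covers finite irreducible reversible chains. The target is $\pi\propto e^{-V}\pi_0$, and the kernel of (2) is
$$K(x,\cdot)=P_{\tau(x)}(x,\cdot).$$
Put $\kappa=\sup\tau/h=e^{\operatorname{osc}V}\in[1,\infty]$, and define
$$\Lambda=1+\min\Big\{\log\kappa,\ \log\Big(1+\frac1{\lambda h}\Big)\Big\}.$$
For $p\in[2,\infty]$, the relaxation time of the anchor and its length in steps are
$$t_p=\inf\{t:\|P_t-\Pi\|_{L^p\to L^p}\le 1/2\},\qquad n_p=1+\lfloor 7t_p/h\rfloor .$$
We always have $t_p\le p\log2/\lambda$ (Appendix A). The value $p=\infty$ is allowed only when $t_\infty<\infty$.

Our first theorem says that a function which is almost invariant under $K$ is almost constant.

**Theorem 2.** *Under Assumption 1, for every $p\in[2,\infty]$ and every bounded measurable real function $\phi$,*
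$$\|\phi-\pi_0(\phi)\|_p\le 60\,n_p\,\|\phi-K\phi\|_p. \tag{3}$$

The clock enters (3) only through $h$. The measure $\pi_0$ is not invariant for $K$, so we next compare it with the measure that is.

**Theorem 3.** *Under Assumption 1, $K$ has a unique stationary law $\pi_\eta$. Its density $\rho=d\pi_\eta/d\pi_0$ satisfies*
$$\|\rho\|_2\le\min\{2\kappa,\,16n_2^2\}\le e^{6\Lambda}.$$

## 4. Non-Asymptotic Analysis

### 4.1 Convergence to stationarity

Let $\nu_0$ be the law of $x_0$. For a random index $N$ independent of the chain, let $\nu_N$ be the law of $x_N$.

**Theorem 4.** *Under Assumption 1, let $p\in[12\Lambda,\infty]$, $\Theta=240\,n_p$ and $\beta=\|d\nu_0/d\pi_0\|_{p'}$.*

*(i) If $N$ is uniform on $\{0,\dots,n-1\}$, then $d_{\rm TV}(\nu_N,\pi_\eta)\le\beta\Theta/n$.*

*(ii) If $N$ is a sum of $j$ independent geometric variables on $\{0,1,\dots\}$, each of mean $3\Theta$, then $d_{\rm TV}(\nu_N,\pi_\eta)\le 2^{-j}\beta$.*

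*(iii) If $\nu_0=\pi_\eta$ and $0\le f\le1$, then $\operatorname{Var}\big(\frac1n\sum_{k<n}f(x_k)\big)\le6\Theta/n$.*

Suitable choices of $p$ give the following iteration counts.

**Corollary 5.** *Suppose that Assumption 1 holds, $\lambda h\le1$ and $0<\varepsilon\le1/2$. Put $H=\log(1+\chi^2(\nu_0\|\pi_0))$. One can achieve $d_{\rm TV}(\nu_N,\pi_\eta)\le\varepsilon$ with*
$$\mathbb EN\le\frac{C}{\lambda h}\Big(\Lambda\log\frac1\varepsilon+H\Big). \tag{4}$$
*If the anchor satisfies a log-Sobolev inequality with constant $\lambda_{\rm LS}$, one can achieve it with*
$$\mathbb EN\le\frac{C}{\lambda_{\rm LS}h}\,\log(1+\Lambda+H)\,\log\frac1\varepsilon. \tag{5}$$
*If the total variation mixing time $t_\infty$ is finite, then $\mathbb EN\le C(1+t_\infty/h)\log(1/\varepsilon)$ suffices for every $\nu_0$.*

**Example 1 (Gaussian anchor).** Let $U_0(x)=\|x\|^2/2$, so that $\lambda=\lambda_{\rm LS}=1$. Let $\pi$ have any positive density with $\Omega=\sup d\pi/d\pi_0<\infty$, and normalize $V=-\log(d\pi/d\pi_0)$. Then $h=\eta/\Omega$. For $\eta\le\Omega$ and $\nu_0=\pi_0$, the bound (5) becomes
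$$\mathbb EN\le C\,\frac\Omega\eta\,\log\log\Big(\frac{10\,\Omega}{\eta}\Big)\log\frac1\varepsilon .$$
Thus the continuous-time rate $1/\Omega$ of Baptista and Zahm (2026) survives discretization up to an iterated logarithm, whatever the height or roughness of the barriers of $U$.

### 4.2 Distance to the target

The preceding results hold at every stepsize. Accuracy for $\pi$ also requires that $V$ change little during a typical step.

**Proposition 6.** *Suppose that Assumption 1 holds and $V$ is bounded. If $x_0\sim\pi_\eta$, then*
$$d_{\rm TV}(\pi_\eta,\pi)\le C\kappa^2\big(\mathbb E|V(x_1)-V(x_0)|^3\big)^{1/3}.$$
*The right side tends to zero as $\eta\to0$. For a Langevin anchor and $L$-Lipschitz $V$, it is at most $C\kappa^3L\sqrt h$.*

## 5. Lower Bounds

We now show that the factor $\Lambda$ in (4) cannot be improved.

**Theorem 7.** *For every sufficiently large integer $R$, there are a smooth Langevin anchor on a circle, a three-valued step function $V$ and a stepsize $\eta$ with*
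$$\Lambda\asymp\operatorname{osc}V\asymp\log\frac1{\lambda h}\asymp R,$$
*such that the following hold for $\nu_0=\pi_0$.*

*(i) $d_{\rm TV}(\nu_N,\pi_\eta)\ge1/4$ for every independent $N$ with $\mathbb EN\le c\Lambda/(\lambda h)$.*

*(ii) $d_{\rm TV}(\nu_n,\pi_\eta)\ge1/4$ for every deterministic $n\le c\Lambda^2/(\lambda h)$.*

In the construction, the chain leaves a deep well over a high pass and descends a slope back to the well. The anchor would usually enter the slope from its foot. The clock takes a very long step there, so those excursions are almost never observed. The chain sees only a circulation in one direction.

**Remark 8.** The loss is caused by freezing the clock. Let $V$ be bounded, and let $T_s$ be the semigroup of (1), whose generator is $e^V\mathcal L_0$. For $g=1_B-\pi(B)$, put $\phi=\int_0^{n\eta}T_sg\,ds$. Then $|\mathcal L_0\phi|\le e^{-V}$, so $\|\phi-\pi_0(\phi)\|_2\le\|e^{-V}\|_2/\lambda$. Since $\pi(\phi)=0$, the Cauchy–Schwarz inequality gives
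$$|\pi_0(\phi)|\le\frac{\|e^{-V}\|_2^2}{\lambda\,\pi_0(e^{-V})}\le\frac{\eta}{\lambda h}.$$
Hence, starting from $\pi_0$, the law of (1) at a uniform time in $[0,n\eta]$ is within $1/(n\lambda h)$ of $\pi$.

Two further examples show that both the exact anchor flow and its reversibility are needed.

**Example 2 (Euler–Maruyama steps).** Let $U_0(x)=\|x\|^2/2$ and $\eta\le1/4$. Put $V=0$ on $B=\{\|x\|^2\le d/(1-3\eta/4)\}$ and $V=\log2$ elsewhere. An Euler–Maruyama step of constant size $t$ preserves $\mu_t=\mathcal N(0,(1-t/2)^{-1}I_d)$. Chi-square tail bounds give $\mu_\eta(B^c)\le e^{-cd\eta^2}$ and $\mu_{2\eta}(B)\le e^{-cd\eta^2}$.

Start the Euler–Maruyama scheme for (1) from $\mu_\eta$ or from $\mu_{2\eta}$. By a union bound, its first $n$ iterates stay in $B$ or in $B^c$, respectively, with probability at least $1-ne^{-cd\eta^2}$. From either initial law, (5) shows that the chain (2) needs only $O(\eta^{-1}\log(2+d\eta^2))$ steps.

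**Example 3 (Non-reversible anchor).** On $\mathbb R/\mathbb Z$, let $dZ_t=dt+\sigma\,dW_t$, so that $t_\infty=O(\sigma^{-2})$. Split the circle into two halves. Choose $\tau(x)\in[1,2)$ so that $x+\tau(x)$ is the midpoint of the half containing $x$. Each step then changes halves with probability at most $2e^{-1/(64\sigma^2)}$.

## 6. Conclusion

For ergodic averages and randomly stopped iterates, freezing the clock of a reversible anchor costs at most a factor $\Lambda$, and this factor is attained. For the last iterate we have proved only the lower bound $\Lambda^2/(\lambda h)$, and we do not know whether it is the worst case. Anchors without a spectral gap, including polynomially tailed Langevin anchors, are not covered.

## Appendix A. Technical Background

We use the following standard facts.

- **Doob's inequalities.** Let $(M_s)$ be a reverse martingale with countable index set, closed by $M_0$. Then $\mathbb P(\sup_s|M_s|>y)\le\mathbb E|M_0|/y$, and $\|\sup_s|M_s|\|_{L^p}\le p'\|M_0\|_{L^p}$ for $p>1$.

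- **Relaxation in $L^p$.** The norm of $P_t-\Pi$ is $e^{-\lambda t}$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem it is at most $2e^{-2\lambda t/p}$ on $L^p$. Thus $t_2=\log2/\lambda$ and $t_p\le p\log2/\lambda$. The norm is nonincreasing and submultiplicative in $t$, so
$$\|P_{jn_ph}-\Pi\|_{L^p\to L^p}\le128^{-j},\qquad j\ge1. \tag{6}$$

- **Hypercontractivity (Gross, 1975).** Suppose that $\operatorname{Ent}_{\pi_0}(f^2)\le-\frac2{\lambda_{\rm LS}}\pi_0(f\mathcal L_0f)$ for all $f$ in the domain of $\mathcal L_0$. Then $\lambda_{\rm LS}\le\lambda$, and $\|P_s\|_{L^2\to L^p}\le1$ whenever $e^{2\lambda_{\rm LS}s}\ge p-1$. Hence $t_p\le(\log2+\frac12\log p)/\lambda_{\rm LS}$.

- **Forward–backward decomposition (Lyons and Zheng, 1988).** Let $Z$ be a stationary Langevin diffusion and let $V$ be bounded and $L$-Lipschitz. On $[0,T]$,
$$V(Z_t)-V(Z_0)=\tfrac12M_t-\tfrac12(\hat M_T-\hat M_{T-t}).$$
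Here $M$ and $\hat M$ are continuous martingales of the forward and reversed processes, with quadratic variations at most $2L^2T$. The Burkholder–Davis–Gundy inequality then gives
$$\mathbb E\sup_{t\le T}|V(Z_t)-V(Z_0)|^6\le CL^6T^3. \tag{7}$$

## Appendix B. Technical Proofs

For bounded measurable $f$, define
$$f^\uparrow=\sup_{t\ge0}P_tf,\qquad f^\downarrow=\inf_{t\ge0}P_tf,\qquad G_nf=\sum_{j=0}^{n-1}P_{jh}\big(|f|^\uparrow\big).$$
By Assumption 1, the supremum and infimum may be taken over rational $t$, so these functions are measurable. Let $S_n=\min\{k:\ell_k\ge nh\}$. We use Lemmas 9 and 10, which are proved in Appendix C.

### Proof of Theorem 2

Assume $\pi_0(\phi)=0$. Put $g=\phi-K\phi$, $n=n_p$, $a=\pi_0(\phi^\downarrow)$ and $b=\pi_0(\phi^\uparrow)$. Then $a\le0\le b$. By (12), (13) and (14),
$$a-r\le\phi\le b+r,\qquad r:=G_ng+|P_{nh}\phi^\downarrow-a|+|P_{nh}\phi^\uparrow-b|.$$
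Since $p'\le2$, Lemma 9(i) and (6) give
$$\|r\|_p\le2n\|g\|_p+\tfrac1{32}\|\phi\|_p. \tag{8}$$

Let $\tilde\phi=(\phi\vee a)\wedge b$. Then $|\phi-\tilde\phi|\le r$, and therefore
$$\phi^\uparrow-\phi^\downarrow\le\tilde\phi^\uparrow-\tilde\phi^\downarrow+2r^\uparrow .$$
Integrating against $\pi_0$ and applying both parts of Lemma 9, we get
$$b-a\le(b-a)\log2+4\|r\|_p.$$
Thus $b-a\le14\|r\|_p$. As $|\tilde\phi|\le b-a$, it follows from (8) that
$$\|\phi\|_p\le15\|r\|_p\le30n\|g\|_p+\tfrac{15}{32}\|\phi\|_p.$$
Rearranging gives (3). $\square$

### Proof of Theorem 3

Let $\phi$ be bounded with $\pi_0(\phi)=0$, and put $u=1-(\phi-K\phi)$. We claim that
$$\|u\|_2\ge 1/\min\{2\kappa,\,16n_2^2\}. \tag{9}$$

If $\kappa<\infty$, integrate (12) against $\pi_0$. Using $S_n\ge n/\kappa$, (14) and Lemma 9(i), we find
$$2\sup|\phi|\ge n/\kappa-2n\|u\|_2.$$
Letting $n\to\infty$ gives $\|u\|_2\ge1/(2\kappa)$.

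For the other bound we may assume $\|u\|_2\le1$. Then $\|\phi\|_2\le120n_2$ by Theorem 2. Put
$$n=2n_2^2,\qquad a=\pi_0(\phi^\downarrow),\qquad r=G_nu+|P_{nh}\phi^\downarrow-a|.$$
Since $S_n\ge1$, Lemma 10 gives $\phi\ge a+1-r$, and hence $\phi^\downarrow\ge a+1-r^\uparrow$. Integrating, and using Lemma 9(i) and (6), we obtain
$$1\le2\|r\|_2\le8n_2^2\|u\|_2+480\,n_2\,128^{-2n_2}\le8n_2^2\|u\|_2+\tfrac12 .$$
This proves (9).

Let $v$ be the projection of $1$ onto the orthogonal complement of $\{\phi-K\phi:\phi\text{ bounded}\}$ in $L^2(\pi_0)$. Then $\|v\|_2$ satisfies the lower bound in (9), and $\pi_0(v)=\|v\|_2^2$. The signed measure $\mu=v\pi_0$ satisfies $\mu K=\mu$. Therefore $|\mu|\le|\mu|K$, and equality holds because the total masses agree. So $\rho=|v|/\|v\|_1$ is a stationary density. Since $\|v\|_1\ge\|v\|_2^2$,
$$\|\rho\|_2\le1/\|v\|_2\le\min\{2\kappa,\,16n_2^2\}.$$
The bound $e^{6\Lambda}$ follows from $n_2\le5(1+1/(\lambda h))$ and $400<e^6$.

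For uniqueness, note that every stationary law has a density with respect to $\pi_0$. It is thus a total variation limit of laws with bounded densities. Theorem 4(ii), whose proof uses only the existence of $\rho$, applies to those laws. Markov kernels contract total variation, so every stationary law equals $\rho\pi_0$. $\square$

### Proof of Theorem 4

By Hölder's inequality, $\|\rho\|_{p'}\le\|\rho\|_2^{2/p}\le e$. If $\phi$ is bounded and $\pi_\eta(\phi)=0$, then
$$|\pi_0(\phi)|=|\pi_\eta(\phi-\pi_0(\phi))|\le e\,\|\phi-\pi_0(\phi)\|_p .$$
For such $\phi$, Theorem 2 therefore gives
$$\|\phi\|_p\le\Theta\,\|\phi-K\phi\|_p. \tag{10}$$
Fix a measurable $f$ with $0\le f\le1$, and put $g=f-\pi_\eta(f)$.

(i) The function $\phi_n=\sum_{k<n}K^kg$ satisfies $|\phi_n-K\phi_n|=|f-K^nf|\le1$. By (10), $\|\phi_n\|_p\le\Theta$. Hence $|\nu_N(g)|=|\nu_0(\phi_n)|/n\le\beta\Theta/n$.

(ii) Let $\mathcal R=\mathbb E[K^{N_1}]$, where $N_1$ is geometric with mean $3\Theta$. Then $3\Theta(I-K)\mathcal Rg=g-\mathcal Rg$. By (10),
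$$\|\mathcal Rg\|_p\le\tfrac13\big(\|g\|_p+\|\mathcal Rg\|_p\big),$$
that is, $\|\mathcal Rg\|_p\le\frac12\|g\|_p$. This argument applies to every bounded function with $\pi_\eta$-mean zero, so it can be iterated. Thus $|\nu_N(g)|=|\nu_0(\mathcal R^jg)|\le2^{-j}\beta$.

(iii) Expanding the square and using stationarity,
$$\mathbb E\Big(\sum_{k<n}g(x_k)\Big)^2\le2\sum_{i=1}^n\pi_\eta(g\phi_i)\le2en\Theta\le 6n\Theta. \qquad\square$$

### Proof of Corollary 5

Hölder's inequality gives $\beta\le e^{H/p}$. Apply Theorem 4(ii) with $j=\lceil\log_2(\beta/\varepsilon)\rceil$, so that $\mathbb EN=720\,j\,n_p$.

For (4), take $p=12\Lambda$ and use $n_p\le1+5p/(\lambda h)$. For (5), take $p=12\Lambda+H$, so that $\beta\le e$, and use the hypercontractive bound on $t_p$. For the last assertion, take $p=\infty$. After one initial step the law has a density, and then $\beta=1$. $\square$

### Proof of Proposition 6

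Let $g=1_B-\pi(B)$ and $\phi=g/\tau$. Then $\pi_0(\phi)=0$ and $\|\phi\|_2\le1/h$. For $t\in[h,\kappa h]$, define $D_t=t(I-P_t)^{-1}\phi$, with the inverse taken on mean-zero functions. By spectral calculus,
$$\partial_tD_t=\psi(-t\mathcal L_0)\phi,\qquad \psi(z)=\frac{d}{dz}\frac z{1-e^{-z}}.$$
Both $\psi(z)$ and $z\psi'(z)$ are bounded on $(0,\infty)$. Hence
$$\Phi:=\big|\partial_tD_t|_{t=h}\big|+\int_h^{\kappa h}|\partial_t^2D_t|\,dt\quad\text{satisfies}\quad\|\Phi\|_2\le \frac{C(1+\log\kappa)}h .$$
Integrating twice from $h$, we choose versions with $|D_t-D_s|\le|t-s|\Phi$ for all $s,t$.

Outside a $\pi_0$-null set, $t\phi=D_t-P_tD_t$ for all $t$ in a countable dense subset of $[h,\kappa h]$. This identity extends to all $t$ by continuity. Indeed, Lemma 9(i) and truncation show that $t\mapsto P_tF(x)$ is continuous for almost every $x$ whenever $F\in L^2$. Moreover, $|P_tD_t-P_tD_s|\le|t-s|\Phi^\uparrow$, and $\Phi^\uparrow$ is finite almost everywhere.

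Now take $t=\tau(x_0)$ and use stationarity. All terms are integrable because $\rho\in L^2$, and we obtain
$$\pi_\eta(g)=\mathbb E\big[D_{\tau(x_0)}(x_0)-D_{\tau(x_0)}(x_1)\big]=\mathbb E\big[D_{\tau(x_1)}(x_1)-D_{\tau(x_0)}(x_1)\big].$$
With $\Delta=V(x_1)-V(x_0)$, Hölder's inequality yields
$$|\pi_\eta(g)|\le\kappa h\,(\mathbb E|\Delta|^3)^{1/3}\,\pi_\eta(\Phi^{3/2})^{2/3}.$$

For bounded $F\ge0$, integrate (14) against $\pi_0$, use $S_n\ge n/\kappa$, and let $n\to\infty$. Theorem 4(i) and Lemma 9(i) give
$$\pi_\eta(F)\le\kappa\,\pi_0(F^\uparrow)\le4\kappa\|F\|_{4/3}.$$
By monotone convergence, $\pi_\eta(\Phi^{3/2})^{2/3}\le(4\kappa)^{2/3}\|\Phi\|_2$. The first assertion follows.

Next, stationarity and Theorem 3 give
$$\mathbb E\Delta^2=2\pi_\eta\big(V(V-KV)\big)\le4\kappa\sup|V|\,\|V-KV\|_2.$$
By Lemma 9(i), $K$ has norm at most $2$ on $L^2$. So for each $s>0$,
$$\|V-KV\|_2\le3\|V-P_sV\|_2+\|P_sV-KP_sV\|_2 .$$
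The last term vanishes as $\eta\to0$ by bounded convergence, and the first vanishes as $s\to0$. Since $\Delta$ is bounded, $\mathbb E|\Delta|^3\to0$.

In the Lipschitz case, the Cauchy–Schwarz inequality and (7) give $\mathbb E|\Delta|^3\le C\|\rho\|_2L^3(\kappa h)^{3/2}$. Together with $\|\rho\|_2\le2\kappa$, this proves the last assertion. $\square$

### Proof of Theorem 7

*Step 1: a finite anchor.* Arrange the states $0,1,\dots,R$ on a ring, and put $\delta=8^{-R}$. Give them masses $m_j=2^j\delta$ for $j\ge1$, and $m_0=1-\sum_{j\ge1}m_j=1-O(4^{-R})$. Give the edge from $j$ to $j+1$ modulo $R+1$ the conductance $\gamma_j=2^{j+1}\delta$. The associated $m$-reversible generator $Q$ has rates
$$Q(j,j+1)=2,\qquad Q(j,j-1)=1\qquad(1\le j\le R),$$
$$Q(0,1)=2\delta/m_0,\qquad Q(0,R)=2^RQ(0,1).$$
If $\phi(0)=0$ and $y_j=\sqrt{m_j}\,\phi(j)$, the Dirichlet form of $\phi$ is
$$3\sum_{j=1}^Ry_j^2-2\sqrt2\sum_{j=1}^{R-1}y_jy_{j+1}\ \ge\ (3-2\sqrt2)\operatorname{Var}_m(\phi).$$
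All total jump rates are at most $3$. Hence the spectral gap lies in $[1/6,6]$.

*Step 2: the clock.* Put $h=\delta^3$ and
$$\tau(0)=h/Q(0,1),\qquad\tau(j)=h\quad(1\le j<R),\qquad\tau(R)=18R .$$
Then $\min\tau=h$ and $\log\kappa\asymp\log(1/h)\asymp R$. The spectral gap gives
$$|K(R,0)-m_0|\le m_R^{-1/2}e^{-3R}\le4^{-R},$$
so $K(R,0)=1-O(4^{-R})$.

*Step 3: an approximate eigenfunction.* Let $\omega=2\pi/R$ and $\zeta=e^{i\omega h}$. Put $f(j)=e^{i\omega j}$ for $j<R$, and define $f(R)$ by the linear equation $Kf(R)=\zeta f(R)$. By Step 2,
$$f(R)=1+O(4^{-R})=e^{i\omega R}+O(4^{-R}).$$
For $1\le j<R$, Taylor expansion of $e^{hQ}$ gives
$$Kf(j)=f(j)\big[1+h\big(2e^{i\omega}+e^{-i\omega}-3\big)\big]+O(h4^{-R})=\zeta f(j)+O(h/R^2).$$
Since $\tau(0)^2\le h\delta$, we also have
$$Kf(0)=1+h(e^{i\omega}-1)+h2^R(f(R)-1)+O(h\delta)=\zeta+O(h/R^2).$$
Thus, for a universal constant $C_1$,
$$\max_j|Kf(j)-\zeta f(j)|\le C_1h/R^2. \tag{11}$$

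*Step 4: passage to a diffusion.* Divide the circle $\mathbb R/(2R+2)\mathbb Z$ into cells $I_j=[2j,2j+2)$. For small $\theta>0$, choose a smooth density $w\ge\theta\gamma_0$ such that

- $\int_{I_j}w=m_j$;
- $w\ge m_j/2$ on $[2j+\theta,\,2j+1-\theta]$;
- $w=\theta\gamma_j$ on $[2j+1,\,2j+2]$.

Take $U_0=-\log w$, so that $\mathcal L_0\phi=(w\phi')'/w$. Identify functions on the ring with functions constant on cells. Operators on the ring act on $L^2(\pi_0)$ after averaging over cells.

Put $s(x)=\theta\int_0^xdy/w(y)$ and $\bar s=s(2R+2)$. Let $\Gamma_\theta$ be the integral operator on $L^2(\pi_0)$ with kernel
$$s(x\wedge y)\big(\bar s-s(x\vee y)\big)/\bar s .$$
For mean-zero $g$, differentiation shows that $\Gamma_\theta g$ is a periodic solution of $-\theta^{-1}\mathcal L_0\phi=g$. Hence $(I-\Pi)\Gamma_\theta(I-\Pi)$ is the inverse of $-\theta^{-1}\mathcal L_0$ on mean-zero functions. The same formula, with $s_j=\sum_{i<j}1/\gamma_i$ and $\bar s=s_{R+1}$, gives the inverse of $-Q$.

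As $\theta\to0$ with $R$ fixed, $s\to s_j$ uniformly on $[2j,2j+1]$. The remaining intervals have mass $O(\theta)$, and the kernels stay bounded. The difference of the two inverses therefore tends to zero in Hilbert–Schmidt norm. Apply to both the continuous function $y\mapsto e^{-t/y}$, extended by $0$ at $y=0$. This gives
$$\|P_{t/\theta}-e^{tQ}\|_{L^2\to L^2}\to0\qquad\text{for each }t>0 .$$
Also, the spectral gap of $\theta^{-1}\mathcal L_0$ tends to that of $Q$.

Set $V=\log\tau(j)$ on $I_j$ and $\eta=1/\theta$. The frozen-clock kernel $K_\theta=\sum_j1_{I_j}P_{\tau(j)/\theta}$ then satisfies $\|K_\theta-K\|_{L^2\to L^2}\to0$. The ratio $\kappa$ is unchanged. For small $\theta$, the product of the spectral gap and the shortest step is $\asymp\delta^3$. We continue to write $h=\delta^3$.

*Step 5: conclusion.* Let $n_*=R^2/(20C_1h)$. Take $R$ large and then $\theta$ small. Then $|f|\le1.1$, and (11) and Step 4 give
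$$|\nu_n(f)-\zeta^n|\le\tfrac1{10}\qquad\text{for all }n\le n_* .$$
Stationarity and the bound $\|\rho\|_2\le2\kappa$ give
$$|1-\zeta|\,|\pi_\eta(f)|=|\pi_\eta(K_\theta f-\zeta f)|\le C_1h/R^2+2\kappa\|K_\theta f-Kf\|_2 .$$
Since $|1-\zeta|\asymp h/R$, we get $|\pi_\eta(f)|\le1/10$. Thus $|\nu_n(f)-\pi_\eta(f)|\ge0.8$ for $n\le n_*$.

If $\mathbb EN\le cR/h$ with $c$ small, then Markov's inequality gives
$$|\nu_N(f)-1|\le\tfrac1{10}+\omega h\,\mathbb EN+3\,\mathbb P(N>n_*)\le\tfrac3{10}.$$
Thus $|\nu_N(f)-\pi_\eta(f)|\ge0.6$. Both assertions now follow from $|\nu(f)-\pi_\eta(f)|\le2.2\,d_{\rm TV}(\nu,\pi_\eta)$. $\square$

## Appendix C. Supporting Lemmas

Part (i) of the first lemma is the classical maximal inequality. Both parts follow from Rota's construction.

**Lemma 9.** *Let $f$ be bounded and measurable.*

*(i) For $p\in(1,\infty]$, both $\|f^\uparrow\|_p$ and $\|f^\downarrow\|_p$ are at most $p'\|f\|_p$.*

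*(ii) If $a\le f\le b$, then $\pi_0(f^\uparrow-f^\downarrow)\le(b-a)\log2$.*

### Proof of Lemma 9

Let $Z_0\sim\pi_0$. By reversibility and the Markov property,
$$M_s:=P_sf(Z_s)=\mathbb E[f(Z_0)\mid Z_r,\ r\ge s],\qquad s\in\mathbb Q_{\ge0},$$
is a reverse martingale. Moreover, $\mathbb E[M_s\mid Z_0]=P_{2s}f(Z_0)$. Hence
$$\mathbb E[\inf_sM_s\mid Z_0]\le f^\downarrow(Z_0)\le f^\uparrow(Z_0)\le\mathbb E[\sup_sM_s\mid Z_0].$$
Doob's $L^p$ inequality gives (i).

For (ii), we may assume $[a,b]=[0,1]$. Put $q=\pi_0(f)$. Doob's weak inequality gives
$$\mathbb E\sup_sM_s\le\int_0^1\min\{1,q/y\}\,dy=q-q\log q .$$
Adding the same bound for $1-M$ and subtracting $1$, we obtain
$$\mathbb E\big[\sup_sM_s-\inf_sM_s\big]\le-q\log q-(1-q)\log(1-q)\le\log2. \qquad\square$$

The second lemma bounds the chain by expressions in which the clock no longer appears.

**Lemma 10.** *For $n\ge1$, we have $\max\{1,n/\kappa\}\le S_n\le n$. For bounded measurable $\phi,F$ and every $x$,*
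$$\phi(x)=\mathbb E_x\phi(x_{S_n})+\mathbb E_x\sum_{k<S_n}(\phi-K\phi)(x_k), \tag{12}$$
$$P_{nh}\phi^\downarrow(x)\le\mathbb E_x\phi(x_{S_n})\le P_{nh}\phi^\uparrow(x), \tag{13}$$
$$\mathbb E_x\sum_{k<S_n}|F(x_k)|\le G_nF(x). \tag{14}$$

### Proof of Lemma 10

The bounds on $S_n$ follow from $h\le\tau\le\kappa h$. The process $\phi(x_k)+\sum_{i<k}(\phi-K\phi)(x_i)$ is a martingale, and optional stopping at $S_n$ gives (12).

Let $(\mathcal F_t)$ be the filtration of $Z$. The time $\ell_{S_n}$ is fixed at the preceding observation, which occurs before time $nh$. It is therefore $\mathcal F_{nh}$-measurable. By the Markov property at time $nh$,
$$\mathbb E_x[\phi(x_{S_n})\mid\mathcal F_{nh}]=P_{\ell_{S_n}-nh}\,\phi(Z_{nh})\in\big[\phi^\downarrow(Z_{nh}),\,\phi^\uparrow(Z_{nh})\big].$$
Taking expectations gives (13). It also holds for $n=0$, since $S_0=0$.

Finally, observation times are at least $h$ apart. So each $k<S_n$ equals $S_j$ for $j=\lfloor\ell_k/h\rfloor<n$. Consequently,
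$$\sum_{k<S_n}|F(x_k)|\le\sum_{j<n}|F(x_{S_j})|,$$
and (14) follows from (13) applied to $|F|$. $\square$
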